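# Least favourable measures for Moreau-Yosida $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding an optimal critic of a Moreau-Yosida $f$-divergence gives most powerful tests against an auxiliary measure, which lies near the original one and depends on the divergence. We determine how far the auxiliary measure has to move if its tests are to keep their power on a whole Wasserstein ball of radius $\beta$, or if it is to serve all $f$-divergences at once. In the worst case over the null hypothesis the two distances coincide, and we give a variational formula for them. For the Wasserstein-$1$ metric on a convex set of diameter $\Delta$, the worst case is $\sqrt{2\beta\Delta}$ up to an additive $\beta$. For the Wasserstein-$p$ metric, we determine it within a factor of $4$ on every compact connected metric space. On the cube of dimension $n\ge2$, its order is $\beta^{1/2}$ for $p<n$, $(\beta/\log(1/\beta))^{1/2}$ for $p=n$, and $\beta^{p/(p+n)}$ for $p>n$.

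## 1 Introduction

The likelihood ratio of two probability measures $\mu,\nu$ determines all of their $f$-divergences, and its level sets are most powerful tests. Learning algorithms often use Lipschitz regularized divergences instead. Terjék (2021) identified these as Moreau-Yosida approximations with respect to the Wasserstein-$1$ metric, and showed that part of the testing interpretation survives. The level sets of an optimal critic are most powerful tests between $\nu$ and an auxiliary measure $\xi_*$ near $\mu$. That paper lists the use of these tests, and the extension to Wasserstein-$p$ metrics, as future directions.

This result invites two improvements. First, the tests should be as powerful against every measure within distance $\beta$ of $\mu$ as they are against $\xi_*$. Second, one auxiliary measure should serve every divergence. For total variation balls, both are achieved by a measure inside the ball (Huber, 1965; Huber and Strassen, 1973). For Wasserstein balls the measure may have to lie outside, and we ask how far.

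The same classical theory, applied to a Prokhorov neighbourhood, shows that a distance of order $\sqrt\beta$ suffices. We prove that this order is necessary for the Wasserstein-$1$ metric, and find the optimal constant. The lower bound applies to all measures, so no choice of divergence or regularization parameters avoids it. For Wasserstein-$p$ metrics the order $\sqrt\beta$ can sometimes be improved, and we identify the geometric quantity that decides by how much.

The main results are

- an exact variational formula for the required distance, valid for every centre $\mu$ and common to both improvements,
- a proof that on finite spaces a Moreau-Yosida minimizer for a suitable divergence achieves this distance,
- the sharp bound $\sqrt{2\beta\Delta}$ for the Wasserstein-$1$ metric, and
- bounds matching within a factor of $4$ for all $p$ and all compact connected spaces, with a phase transition at $p=n$ on the cube.

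## 2 Preliminaries

### 2.1 Notations

Throughout, $(X,d)$ is a compact metric space of diameter $\Delta>0$, $P(X)$ is the set of its Borel probability measures, $1\le p<\infty$ and $\beta>0$. We abbreviate $\xi(\{x:f(x)>a\})$ to $\xi(f>a)$ and write $a_+=\max\{a,0\}$.

### 2.2 $f$-divergences and tests

Let $\phi$ be proper, convex and lower semicontinuous on $\mathbb R$, with $\phi(1)=0$. If $\xi=\xi_c+\xi_s$ is the Lebesgue decomposition with respect to $\nu$, then
$$D_\phi(\xi\Vert\nu)=\int\phi\Big(\frac{d\xi_c}{d\nu}\Big)d\nu+\phi'(\infty)\,\xi_s(X).$$
For $\gamma\ge0$, the choice $\phi(x)=(x-\gamma)_+-(1-\gamma)_+$ gives, up to an additive constant,
$$E_\gamma(\xi\Vert\nu)=\sup_A\{\xi(A)-\gamma\nu(A)\}\in[0,1].$$
A *ratio* of $\xi,\nu$ is a Borel function $\ell:X\to[0,1]$ with $\xi=\ell\cdot(\xi+\nu)$. The sets $\{\ell>t\}$ are most powerful tests of $\nu$ against $\xi$, and the one with $t=\gamma/(1+\gamma)$ attains $E_\gamma(\xi\Vert\nu)$.

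### 2.3 Wasserstein balls

The minimum of $\int d^p\,d\pi$ over couplings $\pi$ of $\mu$ and $\xi$ is $W_p(\mu,\xi)^p$. The closed ball of radius $\beta$ around $\mu$ is $B_p(\mu,\beta)$. The power that a test $A$ guarantees on this ball, and the corresponding Choquet integral of a bounded Borel function $f\ge0$, are
$$v(A)=\inf_{\xi\in B_p(\mu,\beta)}\xi(A),\qquad \oint f\,dv=\int_0^\infty v(f>a)\,da.$$
The Choquet integral is monotone in $f$ and commutes with adding constants.

### 2.4 Moreau-Yosida approximation

For a function $f$ on $X$, the approximation of index $\lambda$ and order $p$ is
$$f_{\lambda,p}(x)=\inf_{y\in X}\{f(y)+\lambda d(x,y)^p\}.$$
Terjék (2021) applies the same construction on $(P(X),W_1)$, obtaining
$$D_{\phi,\lambda,\alpha}(\mu\Vert\nu)=\min_{\xi\in P(X)}\{D_\phi(\xi\Vert\nu)+\lambda W_1(\mu,\xi)^\alpha\}.\tag{1}$$
With $\lambda=\beta^{-\alpha}/\alpha$ and $\alpha\to\infty$, this becomes the minimum of $D_\phi(\cdot\Vert\nu)$ over $B_1(\mu,\beta)$. Proposition 5 of that paper associates to a minimizer $\xi_*$ of (1) an optimal critic $f_*$, whose level sets are the tests described above.

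## 3 Variational representation of the least favourable radius

Fix $\mu,\nu\in P(X)$. We call $\xi\in P(X)$ *least favourable for tests* if $\xi,\nu$ have a ratio $\ell$ such that
$$\xi'(\ell>t)\ge\xi(\ell>t)\quad\text{for all } t\in[0,1],\ \xi'\in B_p(\mu,\beta).\tag{T}$$
We call it *least favourable for divergences* if
$$D_\phi(\xi'\Vert\nu)\ge D_\phi(\xi\Vert\nu)\quad\text{for all }\phi,\ \xi'\in B_p(\mu,\beta).\tag{D}$$
These are the usual criteria of robust testing (Fauß et al., 2021), except that $\xi$ need not belong to the ball. Both hold for $\xi=\nu$, so the question is how close $\xi$ can be to $\mu$.

If $\phi$ is of Legendre type, then $\xi_*,\nu$ have a ratio that is a nondecreasing function of $f_*$ (Terjék, 2021, Proposition 2). In that case $\xi_*$ satisfies (T) whenever all tests $\{f_*\ge\tau\}$ keep their power on the ball. Restricting (D) to functions strictly convex at $1$, as in that paper, changes nothing, since one can add $\epsilon|x-1|$ to $\phi$ and let $\epsilon\to0$.

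The proofs of all propositions are in Appendix 9.2.

**Proposition 1.** *For every $\mu\in P(X)$, the quantities*
$$\sup_{\nu\in P(X)}\inf\{W_p(\mu,\xi):\xi\text{ satisfies (T)}\},\qquad\sup_{\nu\in P(X)}\inf\{W_p(\mu,\xi):\xi\text{ satisfies (D)}\}$$
*are equal. Their common value $R_p(\mu,\beta)$ satisfies*
$$R_p(\mu,\beta)^p=\sup_{f}\Big\{\int f_{1,p}\,d\mu-\oint f\,dv\Big\},\tag{2}$$
*where $f$ ranges over the bounded nonnegative Borel functions. In particular,*
$$R_1(\mu,\beta)=\sup_{f\ge0,\ \Vert f\Vert_L\le1}\Big\{\int f\,d\mu-\oint f\,dv\Big\}.\tag{3}$$

We call $R_p(\mu,\beta)$ the *least favourable radius*, and write $R_p(X,\beta)$ for its supremum over $\mu$.

Formula (3) is the Kantorovich-Rubinstein formula with the second measure replaced by $v$. It can exceed $\beta$ because the Choquet integral spends the transport budget anew on each level set of $f$. For the discrete metric on a finite set, $v(A)\ge\mu(A)-\beta$, and (3) is at most $\beta$, in agreement with Huber's theorem.

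On finite spaces, the Moreau-Yosida construction itself achieves this radius, provided that the divergence is adapted to the data.

**Proposition 2.** *Let $X$ be finite and let $\nu$ have full support. There are a convex piecewise linear $\phi$ with $\phi(1)=0$ and a minimizer $\xi_*$ of $D_\phi(\cdot\Vert\nu)+W_p(\mu,\cdot)^p$ such that $\xi_*$ satisfies (T) and (D), and $W_p(\mu,\xi_*)\le R_p(\mu,\beta)$.*

## 4 The Wasserstein-$1$ metric

**Proposition 3.** *On every compact metric space, $R_1(X,\beta)\le\sqrt{2\beta\Delta}$. If $X$ contains an isometric copy of $[0,\Delta]$ and $\beta\le\Delta/2$, then*
$$\sqrt{2\beta\Delta}-\beta\le R_1(X,\beta)\le\sqrt{2\beta\Delta}.$$

The hypothesis holds for every compact convex subset of a normed space. On such a set there are $\mu,\nu$ for which no choice of $\phi,\lambda,\alpha$ produces a least favourable $\xi_*$ within $\sqrt{2\beta\Delta}-2\beta$ of $\mu$. At a constant multiple of the original radius, the failure does not even diminish as $\beta\to0$.

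**Proposition 4.** *Let $K\ge0$ and $\epsilon>0$, and suppose that $X$ contains an isometric copy of $[0,2(K+1)^2\beta]$. There are $\mu,\nu$ such that every $\xi\in B_1(\mu,K\beta)$ satisfies, for some $\gamma\ge0$,*
$$E_\gamma(\xi\Vert\nu)\ge\inf_{\xi'\in B_1(\mu,\beta)}E_\gamma(\xi'\Vert\nu)+\frac1{2(K+1)}-\epsilon.$$

Take $K=1$. For this pair, whichever divergence is minimized over the ball, the minimizer misses the minimum of some $E_\gamma$ by nearly $1/4$.

## 5 The Wasserstein-$p$ metrics

For $k\ge1$, define
$$s_k=\max_{x_0,\dots,x_k\in X}\ \min_{i<j}\frac{d(x_i,x_j)}{(j-i)^{1/p}},\qquad\omega_p(\beta)=\min_{k\ge1}\big\{(k-1)^{1/p}\beta+s_k\big\}.$$
The nonincreasing sequence $s_k$ measures ordered packings, in which points with distant indices must be far apart.

**Proposition 5.** *On every compact metric space, $R_p(X,\beta)\le\omega_p(\beta)$. If $X$ is also connected, then for all $p$ and $\beta$,*
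$$\tfrac14\,\omega_p(\beta)\le R_p(X,\beta)\le\omega_p(\beta).$$

The upper bound comes from a sandwich property. Between $f_{\lambda,p}-\lambda s_k^p$ and $f$ there is always a function with at most $k$ values, and the Choquet integral of such a function spends the budget only $k-1$ times.

**Proposition 6.** *For the Euclidean cube, as $\beta\to0$,*
$$R_p([0,1]^n,\beta)\asymp\begin{cases}\beta^{1/2}&\text{if }p<n,\\[2pt] \big(\beta/\log(1/\beta)\big)^{1/2}&\text{if }p=n\ge2,\\[2pt] \beta^{p/(p+n)}&\text{if }p>n\text{ or }n=1,\end{cases}$$
*where $\asymp$ hides positive factors depending only on $n$ and $p$.*

Thus replacing $W_1$ by $W_p$ improves the worst-case exponent only when $p$ exceeds the dimension.

## 6 Uncertainty under both hypotheses

The hardest measures $\nu$ in the proof of Proposition 1 produce very large likelihood ratios. For tests on an interval, the same loss already occurs for a smooth pair, even if $\nu$ is allowed to move.

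Call $\xi,\eta$ a *least favourable pair* for $B_p(\mu,\beta)$ and $B_p(\nu,\beta')$ if they have a ratio $\ell$ that satisfies (T), and also $\eta'(\ell>t)\le\eta(\ell>t)$ for all $t\in[0,1]$ and $\eta'\in B_p(\nu,\beta')$.

**Proposition 7.** *For all $\mu,\nu$ and $\beta,\beta',\delta>0$, there is a least favourable pair with*
$$W_p(\mu,\xi)\le R_p(\mu,\beta)+\delta,\qquad W_p(\nu,\eta)\le R_p(\nu,\beta')+\delta.$$
*On the other hand, let $X=[0,1]$, let $\nu$ be uniform, and let $\mu$ have density $\frac12+x$. If $\beta\le1/256$ and $\beta'\ge0$, then every least favourable pair satisfies*
$$\max\{W_p(\mu,\xi),W_p(\nu,\eta)\}\ge\tfrac19\,\beta^{p/(p+1)}.$$

By Proposition 6, this order is optimal on $[0,1]$ for $\beta'\le\beta$. The lower bound concerns threshold tests, and we make no corresponding claim about (D) for two balls.

## 7 Related work

In Farnia and Tse (2018) and Birrell et al. (2022), $f$-divergences are combined with transport distances by infimal convolution. In Terjék (2021), general orders, the ball formulation and the interpretation of optimal critics as tests are introduced, and our question arises from these.

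In Huber and Strassen (1973), the closest earlier work, least favourable pairs are shown to exist inside the sets of measures dominated by $2$-alternating capacities. The passage from (T) to (D) is classical, and the idea of forcing an order on $X$ by choosing $\nu$ goes back to their converse on finite spaces. Their theorem covers the Prokhorov neighbourhood of measures obtained from $\mu$ by moving all but $(\beta/r)^p$ of the mass by at most $r$. For $r=\sqrt{\beta\Delta}$, this neighbourhood lies between $B_p(\mu,\beta)$ and $B_p(\mu,2^{1/p}\sqrt{\beta\Delta})$. Propositions 3 and 6 improve the resulting constant for $p=1$, improve the order for $p\ge n$ except when $p=n=1$, and show that no better order is possible.

In Pydi and Jog (2021), Wasserstein-$\infty$ balls are related to $2$-alternating capacities. In Gao et al. (2018) and Xie et al. (2021), least favourable distributions in Wasserstein balls are computed for one fixed risk. It is known that general uncertainty sets need not contain a pair that works for all thresholds; see Fauß et al. (2021) and the recent example of Gül (2026).

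In Mao et al. (2022), the envelope of a Wasserstein ball on the real line is computed for the usual stochastic order. In Liu et al. (2026), the order $\beta^{p/(p+1)}$ appears as the largest shift of the median of a uniform distribution. The order on the sample space is given in advance there, whereas in (T) it is determined by the unknown measure. The critical role of the exponent $2$ for Hölder conditions on plane arcs goes back to Besicovitch and Schoenberg (1961).

To our knowledge, formula (2), its realization by Moreau-Yosida minimizers, the sharp constant for $p=1$ and the characterization by $s_k$ are new.

## 8 Conclusions

We determined the worst-case cost of making the tests attached to Moreau-Yosida $f$-divergences valid on a Wasserstein ball. The radius grows from $\beta$ to about $\sqrt{2\beta\Delta}$ for $p=1$, and for general $p$ its growth is governed by ordered packings of the sample space. Questions left open include extending Proposition 2 beyond finite spaces, computing its divergence efficiently, and evaluating (2) for regular centres in high dimension.

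## 9 Appendix

### 9.1 Background

We use Kakutani's fixed point theorem in the following form.

**Theorem** (Kakutani, 1941). *Let $Z\subset\mathbb R^m$ be nonempty, compact and convex. If $F:Z\times Z\to\mathbb R$ is continuous, and convex in its second argument, then some $z\in Z$ minimizes $F(z,\cdot)$.*

**Theorem** (Loomis and Whitney, 1949). *A bounded open set of volume $V$ in $\mathbb R^n$ has a projection onto some coordinate hyperplane of $(n-1)$-dimensional volume at least $V^{(n-1)/n}$.*

We also use that $W_p(\mu,\cdot)^p$ is convex, that $W_1\le W_p$, and that for $\Vert f\Vert_L\le1$,
$$\int_{\mathbb R}|\mu(f>a)-\xi(f>a)|\,da\le W_1(\mu,\xi).\tag{4}$$

### 9.2 Proofs

Denote the right-hand side of (2) by $\rho$.

**Lemma 1.** *Condition (T) implies (D).*

*Proof.* Let $A=\{\ell>\gamma/(1+\gamma)\}$. For $\xi'$ in the ball,
$$E_\gamma(\xi\Vert\nu)=\xi(A)-\gamma\nu(A)\le\xi'(A)-\gamma\nu(A)\le E_\gamma(\xi'\Vert\nu).$$
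If $\phi$ is a maximum of finitely many affine functions, then $D_\phi$ is a constant plus a nonnegative combination of the $E_\gamma$. A general $\phi$ is an increasing limit of such maxima, whose slopes at infinity increase to $\phi'(\infty)$. Monotone convergence gives (D). ∎

Given $\nu$, put
$$G_\nu(\xi)=\sup_{\gamma\ge0}\Big\{E_\gamma(\xi\Vert\nu)-\inf_{\xi'\in B_p(\mu,\beta)}E_\gamma(\xi'\Vert\nu)\Big\}.$$
Taking $\gamma=0$ shows that $G_\nu\ge0$, and (D) implies $G_\nu(\xi)=0$.

**Lemma 2.** *For every Borel $f:X\to[0,L]$ and $\epsilon>0$, there is a $\nu$ of full support such that all $\xi\in P(X)$ satisfy*
$$\int f\,d\xi\le\oint f\,dv+L\,G_\nu(\xi)+\epsilon.$$

*Proof.* Fix $N$ with $3L/N\le\epsilon$. For $1\le j\le N$, let $A_j=\{f>jL/N\}$ and choose $\xi_j\in B_p(\mu,\beta)$ with $\xi_j(A_j)\le v(A_j)+1/N$. Choose any $\xi_0\in P(X)$ of full support, and set
$$m=\sum_{j=0}^N\xi_j,\qquad J=\sum_{j=1}^N1_{A_j},\qquad\theta=\frac1{N(N+1)},\qquad\nu=\frac{\theta^J\cdot m}{Z},$$
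where $Z$ normalizes $\nu$. Let $\gamma_j=Z\theta^{1-j}$.

Outside $A_j$ we have $J\le j-1$, so $\gamma_j\nu\ge m\ge\xi_j$ there. Hence $E_{\gamma_j}(\xi_j\Vert\nu)\le\xi_j(A_j)$. On $A_j$ we have $J\ge j$, so $\gamma_j\nu(A_j)\le\theta m(X)=1/N$. Therefore
$$\xi(A_j)\le E_{\gamma_j}(\xi\Vert\nu)+\tfrac1N\le G_\nu(\xi)+v(A_j)+\tfrac2N.$$
The claim follows from $f\le\frac LN(1+J)$ and $\frac LN\sum_jv(A_j)\le\oint f\,dv$. ∎

**Lemma 3.** *For every $\nu$ and $\delta>0$, some $\xi$ with $W_p(\mu,\xi)\le\rho^{1/p}+\delta$ satisfies (T).*

*Proof.* Partition $X$ into nonempty Borel cells $C_1,\dots,C_m$ of diameter at most $\delta$. Identify vectors in $\mathbb R^m$ with functions constant on cells. For $q$ in the probability simplex $\Sigma\subset\mathbb R^m$ and a union of cells $A$, write $q(A)=\sum_{C_i\subset A}q_i$. Define
$$\Phi(q)=\inf\{W_p(\mu,\xi)^p:\xi(C_i)=q_i\text{ for all }i\}.$$
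This function is convex. It is continuous, because redirecting mass $\epsilon$ in a coupling changes its cost by at most $\epsilon\Delta^p$. For every $f\in\mathbb R^m$,
$$\min_{q\in\Sigma}\{\Phi(q)+\langle f,q\rangle\}\le\int f_{1,p}\,d\mu.\tag{5}$$
Indeed, take a finite set containing an $\epsilon$-net of each cell, transport each $x$ to the first minimizer of $f+d(x,\cdot)^p$ in that set, and let $\epsilon\to0$.

*A fixed point.* Divide $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$. For $q\in\Sigma$ and $w\in[0,N]^N$, put
$$\ell^q_i=\frac{q_i}{q_i+\nu(C_i)+1/N},\qquad\psi_w(t)=\sum_jw_j\,|I_j\cap[0,t]|,$$
$$e_j(q)=\int_{I_j}\big(q(\ell^q>t)-v(\ell^q>t)\big)\,dt.$$
If $t$ is not a value of $\ell^q$, the set $\{\ell^q>t\}$ is locally constant in $q$. Thus $e_j$ is continuous, by dominated convergence. Apply Kakutani's theorem on $\Sigma\times[0,N]^N$ to
$$F\big((q,w),(q',w')\big)=\Phi(q')+\langle\psi_w\circ\ell^q,q'\rangle-\sum_jw_j'e_j(q).$$
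We obtain $(q,w)$ such that, with $f=\psi_w\circ\ell^q$, the vector $q$ minimizes $\Phi+\langle f,\cdot\rangle$, and $\sum_jw_je_j(q)=N\sum_je_j(q)_+$.

In the interior of an interval with $w_j>0$ we have $\{\ell^q>t\}=\{f>\psi_w(t)\}$. The substitution $a=\psi_w(t)$ therefore gives
$$\sum_jw_je_j(q)=\langle f,q\rangle-\oint f\,dv.$$
Together with (5), this yields
$$\Phi(q)+N\sum_je_j(q)_+\le\int f_{1,p}\,d\mu-\oint f\,dv\le\rho.\tag{6}$$

*The limit.* Denote these objects by $q^N,\ell^N,f^N$, and pass to a subsequence with $q^N\to q$ and $\ell^N\to\ell$. Then $\Phi(q)\le\rho$ and $\ell_i(q_i+\nu(C_i))=q_i$.

Fix $t\in[0,1)$ and let $A=\{\ell>t\}$. Choose a closed interval $I\subset(t,1)$ of positive length lying strictly below all values of $\ell$ that exceed $t$. For large $N$ we have $\{\ell^N>s\}=A$ for all $s\in I$. Summing over the $I_j\subset I$ in (6) gives
$$\big(|I|-2/N\big)\big(q^N(A)-v(A)\big)_+\le\rho/N.$$
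Hence $q(A)\le v(A)$. For $t=1$ the set $A$ is empty.

Finally, let $\nu_i$ be $\nu$ conditioned on $C_i$ if $\nu(C_i)>0$, and a Dirac measure in $C_i$ otherwise. Put $\xi=\sum_iq_i\nu_i$. Then $\ell$ is a ratio of $\xi,\nu$ satisfying (T). Two measures with the same cell masses are within distance $\delta$, so $W_p(\mu,\xi)\le\Phi(q)^{1/p}+\delta$. ∎

**Proof of Proposition 1.** By Lemmas 1 and 3, the second quantity is at most the first, and the first is at most $\rho^{1/p}$.

Conversely, take $f$ and $\epsilon$, and let $\nu$ be given by Lemma 2. Suppose that $\xi$ satisfies (D). Integrating $f_{1,p}(x)\le f(y)+d(x,y)^p$ against an optimal coupling gives
$$W_p(\mu,\xi)^p\ge\int f_{1,p}\,d\mu-\int f\,d\xi\ge\int f_{1,p}\,d\mu-\oint f\,dv-\epsilon.$$
This proves the equality and (2). For (3), note that $f_{1,1}$ is $1$-Lipschitz, that $0\le f_{1,1}\le f$, and that $f_{1,1}=f$ when $f$ is $1$-Lipschitz. ∎

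**Proof of Proposition 2.** Run the proof of Lemma 3 with singleton cells, so that $\Phi=W_p(\mu,\cdot)^p$, and put $\xi_*=q$. It satisfies (T), (D) and the distance bound.

If $q^N_i=0$, then $f^N_i=0=\min f^N$. If $q_i^N>0$, then $f^N_i\le\min f^N+\Delta^p$, since otherwise redirecting this mass would decrease $\Phi+\langle f^N,\cdot\rangle$. Along a further subsequence, $f^N-\min f^N$ therefore converges to some $f$, and $\xi_*$ minimizes $\Phi+\langle f,\cdot\rangle$.

Let $u=d\xi_*/d\nu$. Each $f^N$ is a nondecreasing function of $\ell^N$, and $\ell^N\to u/(1+u)$. Hence $u(x)<u(y)$ implies $f(x)\le f(y)$. There is consequently a convex piecewise linear $\phi$ with $\phi(1)=0$ and $f(x)\in\partial\phi(u(x))$ for all $x$. For every $\xi$,
$$D_\phi(\xi\Vert\nu)-D_\phi(\xi_*\Vert\nu)\ge\int f\,d(\xi-\xi_*)\ge\Phi(\xi_*)-\Phi(\xi).\qquad∎$$

**Lemma 4.** *Let $p=1$ and $L\ge2\beta$. Let $\mu$ be uniform on an isometric copy of $[0,L]$ starting at $x_0$, and let $f=\min\{d(x_0,\cdot),L\}$. Then*
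$$\int f\,d\mu-\oint f\,dv\ge\sqrt{2\beta L}-\beta.$$

*Proof.* Put $h=\sqrt{2\beta L}\le L$. For $a\in[0,L]$, moving the mass of $(a,a+h]\cap[0,L]$ to $a$ costs at most $h^2/(2L)=\beta$. Hence $\mu(f>a)-v(f>a)\ge\min\{h,L-a\}/L$. The integral of this bound over $[0,L]$ is $h-\beta$. ∎

**Proof of Proposition 3.** The lower bound follows from (3) and Lemma 4 with $L=\Delta$.

For the upper bound, let $f$ be $1$-Lipschitz. Subtracting its minimum, we may assume $0\le f\le\Delta$. Put $S(a)=\mu(f>a)$, $V(a)=v(f>a)$ and $r=\int_0^\Delta(S-V)\,da\ge0$.

For $\xi\in B_1(\mu,\beta)$ and $t\ge0$ we have $\xi(f>a+t)\le\xi(f>a)$. By (4), and letting $\xi(f>a)$ approach its infimum,
$$\int_0^\infty\big(S(a+t)-V(a)\big)_+\,dt\le\beta.$$
Since $0\le S\le1$, we also have $\int_0^\Delta(S(a+t)-V(a))\,da\ge r-t$. Integrating the last display over $a\in[0,\Delta]$ gives
$$\beta\Delta\ge\int_0^\infty(r-t)_+\,dt=\frac{r^2}2.$$
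The claim follows from (3). ∎

**Proof of Proposition 4.** Take $L=2(K+1)^2\beta$, take $\mu,f$ from Lemma 4, and take $\nu$ from Lemma 2 with error $\epsilon L/2$. For $\xi\in B_1(\mu,K\beta)$,
$$L\,G_\nu(\xi)+\frac{\epsilon L}2\ge\int f\,d\mu-K\beta-\oint f\,dv\ge(K+1)\beta.$$
Divide by $L$ and choose $\gamma$ within $\epsilon/2$ of the supremum defining $G_\nu(\xi)$. ∎

The next lemma adapts the classical greedy method for piercing a family of intervals.

**Lemma 5.** *For every bounded $f\ge0$, $\lambda>0$ and $k\ge1$, there is a Borel function $g\ge0$ with at most $k$ values such that $f_{\lambda,p}-\lambda s_k^p\le g\le f$.*

*Proof.* Put $\sigma=\lambda s_k^p$ and $X_0=X$. As long as $X_j\ne\emptyset$, define
$$a_j=\inf_{X_j}f,\qquad X_{j+1}=\{x\in X_j:f_{\lambda,p}(x)-\sigma>a_j\}.$$
These sets are Borel, because $f_{\lambda,p}$ is continuous.

Suppose that $X_k$ is defined and contains a point $x_k$. Going backwards, choose $x_j\in X_j$ with $f(x_j)<f_{\lambda,p}(x_{j+1})-\sigma$. Since $f_{\lambda,p}\le f$, for $i<j$ we get
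$$f(x_i)+(j-i)\sigma<f_{\lambda,p}(x_j)\le f(x_i)+\lambda d(x_i,x_j)^p.$$
This contradicts the definition of $s_k$. Hence at most $k$ of the sets $X_j$ are nonempty, and the function equal to $a_j$ on $X_j\setminus X_{j+1}$ has the required properties. ∎

**Lemma 6.** *If $g\ge0$ is Borel with at most $k$ values, then $\oint g\,dv\ge\int g_{\lambda,p}\,d\mu-(k-1)\lambda\beta^p$.*

*Proof.* Let $a_0<\dots<a_m$ be the values of $g$, and put $\chi_j(s)=\min\{(s-a_{j-1})_+,a_j-a_{j-1}\}$ for $1\le j\le m$. Since $\chi_j$ is nondecreasing and $1$-Lipschitz,
$$\chi_j(g_{\lambda,p}(x))\le(a_j-a_{j-1})1_{\{g\ge a_j\}}(y)+\lambda d(x,y)^p.$$
Integrate against an optimal coupling of $\mu$ and a member of the ball, and take the infimum over the ball:
$$\int\chi_j\circ g_{\lambda,p}\,d\mu\le(a_j-a_{j-1})\,v(g\ge a_j)+\lambda\beta^p.$$
As $a_0\le g_{\lambda,p}\le a_m$, summing over $j$ and adding $a_0$ gives the claim. ∎

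**Proof of Proposition 5.** *Upper bound.* Let $0<\theta<1$, $\lambda=\theta^{1-p}$ and $\lambda'=(1-\theta)^{1-p}$. By convexity,
$$d(x,z)^p\le\lambda d(x,y)^p+\lambda'd(y,z)^p.$$
Given $f$, take $g$ from Lemma 5 with index $\lambda'$. The last inequality gives $g_{\lambda,p}\ge f_{1,p}-\lambda's_k^p$. By $g\le f$ and Lemma 6,
$$\int f_{1,p}\,d\mu-\oint f\,dv\le\theta^{1-p}(k-1)\beta^p+(1-\theta)^{1-p}s_k^p.$$
The infimum of the right-hand side over $\theta$ is $((k-1)^{1/p}\beta+s_k)^p$. Now apply (2).

*Lower bound.* We first show that for every $k\ge1$,
$$R_p(X,\beta)\ge r:=\min\{k^{1/p}\beta,\ s_k/3\}.\tag{7}$$
A connected space of positive diameter is infinite, so $r>0$. Let $x_0,\dots,x_k$ attain $s_k$. By connectedness, for $1\le i\le k$ there is a point $y_i$ with $d(x_i,y_i)=r$. All these points are distinct, and for $1\le i<j$,
$$d(x_j,y_i)\ge3r(j-i)^{1/p}-r\ge r(j-i+1)^{1/p}.$$

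Let $\mu$ be uniform on $x_1,\dots,x_k$. Define $f(x_i)=ir^p$ and $f(y_i)=(i-1)r^p$ for $1\le i\le k$, and $f=kr^p$ elsewhere. The distance bounds give $f_{1,p}(x_j)=f(x_j)$ for $1\le j\le k$.

Moving the atom at $x_i$ to $y_i$ costs $r^p/k\le\beta^p$. Hence $v(f>a)\le\mu(f>a)-1/k$ whenever $(i-1)r^p\le a<ir^p$. Integrating over $a$ shows that the expression in (2) is at least $r^p$, which proves (7).

Let $k$ be the largest positive integer with $3k^{1/p}\beta\le s_k$, or $0$ if there is none. Applying (7) to $k$ (if positive) and to $k+1$ gives $R_p(X,\beta)\ge k^{1/p}\beta$ and $R_p(X,\beta)\ge s_{k+1}/3$. Thus
$$\omega_p(\beta)\le k^{1/p}\beta+s_{k+1}\le4R_p(X,\beta).\qquad∎$$

**Lemma 7.** *If $X=[0,1]^n$ and $p=n\ge2$, then $s_k\le C_n\,k^{-1/n}/\log k$ for $k\ge2$.*

*Proof.* Distances in this proof are in the maximum norm. Call a finite sequence in $\mathbb R^n$ *admissible* if $\Vert x_i-x_j\Vert\ge|i-j|^{1/n}$ for all $i,j$. The *hull* of an admissible sequence of length $2^{nL}$ is the union of the open cubes of radius $2^L/4$ around its points. Define $b_L$ so that $2^{nL}b_L^n$ is the infimum of the volumes of such hulls. A single cube shows that $b_L\ge1/2$. We claim that for $L\ge1$,
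$$b_{2L}^n\ge\frac{L\,b_L^{n-1}}{128n}.\tag{8}$$

Split an admissible sequence of length $2^{2nL}$ into consecutive blocks of length $2^{nL}$, and keep every other block. Rescale by $2^{-L}$. Let $U_1,\dots,U_{2^{nL-1}}$ be the rescaled hulls of the kept blocks, and $U$ the rescaled hull of the whole sequence. Then
$$\operatorname{vol}U_j\ge b_L^n,\qquad\operatorname{dist}(U_j,U_{j'})\ge|j-j'|^{1/n}-\tfrac12\ge\tfrac12|j-j'|^{1/n}\quad(j\ne j'),$$
and $U$ contains the $2^L/8$-neighbourhood of every $U_j$.

For $0\le l<L$, divide the sets $U_j$ into $2^{n(L-l)-1}$ groups of $2^{nl}$ consecutive sets. By the Loomis-Whitney inequality, the union of each group has a coordinate projection of volume at least $(2^lb_L)^{n-1}$.

Consider an axis-parallel line $\Lambda$ meeting some $U_j$, and let $N_l(\Lambda)$ be the number of groups of level $l$ that it meets. Choose one point of $\Lambda$ in each $U_j$ that it meets, and order these points along the line. Let $h_1,h_2,\dots$ be the absolute differences between the indices $j$ of successive points. The $e$th gap has length at least $h_e^{1/n}/2$, and $h_e^{1/n}\le2^L$. Counting the part of $U$ that follows each chosen point gives
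$$\operatorname{length}(\Lambda\cap U)\ge\frac18\Big(2^L+\sum_eh_e^{1/n}\Big).$$

To bound $N_l(\Lambda)$, give step $e$ the weight $\min\{1,h_e2^{-nl}\}$. Cut the sequence of points at each step where the weight accumulated since the previous cut reaches $1$. Within each piece the indices differ by less than $2^{nl}$, so the piece meets at most two groups. Hence
$$N_l(\Lambda)\le2+2\sum_e\min\{1,h_e2^{-nl}\}.$$
Since $n\ge2$, summing two geometric series gives $\sum_{l\ge0}2^l\min\{1,h2^{-nl}\}\le4h^{1/n}$. It follows that
$$\sum_{l<L}2^lN_l(\Lambda)\le64\operatorname{length}(\Lambda\cap U).$$
Integrating over the lines in all $n$ coordinate directions yields
$$64n\operatorname{vol}U\ge\sum_{l<L}2^l\,2^{n(L-l)-1}(2^lb_L)^{n-1}=L\,2^{nL-1}b_L^{n-1}.$$
Undoing the rescaling proves (8). By induction, $b_L\ge aL$ whenever $L$ is a power of two, where $a=2^{-n}/(128n)$.

Now take $k+1$ points attaining $s_k$ in the Euclidean cube. After multiplication by $\sqrt n/s_k$ they form an admissible sequence. For large $k$, let $L$ be the largest power of two with $2^{nL}\le k+1$, so that $L\ge\log_2(k+1)/(2n)$. Alternate blocks of length $2^{nL}$ give at least $(k+1)2^{-nL}/4$ disjoint hulls. Each has volume at least $2^{nL}(aL)^n$, and all lie in a cube of side $\sqrt n/s_k+2^L/2$. Therefore
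$$\frac{\sqrt n}{s_k}\ge(k+1)^{1/n}\Big(4^{-1/n}aL-\frac12\Big).$$
This proves the bound for large $k$, and enlarging $C_n$ covers the rest. ∎

**Proof of Proposition 6.** For $n=1$ we have $s_k=1/k$, attained by equally spaced points. Let $n\ge2$. The pair $x_0,x_k$ shows that $s_k\le\sqrt n\,k^{-1/p}$, and a volume comparison shows that $s_k\le C_nk^{-1/n}$.

For lower bounds we use a Cantor construction. Start with one point and $H_0=0$. At step $l$, place $2^n$ copies of the previous configuration in the corners of a cube of side $H_l=2H_{l-1}+2^{nl/p}$, and number the points copy by copy. Points in different copies are at distance at least $2^{nl/p}$, and their indices differ by less than $2^{nl}$. Hence, for $k<2^{nL}$,
$$\frac1{s_k}\le H_L=\sum_{l=1}^L2^{L-l}2^{nl/p}.$$
This sum has order $2^{nL/p}$, $L2^L$ or $2^L$ according as $p<n$, $p=n$ or $p>n$. Together with the upper bounds and Lemma 7, the three cases give
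$$s_k\asymp k^{-1/p},\qquad s_k\asymp\frac{k^{-1/n}}{\log k},\qquad s_k\asymp k^{-1/n}.$$
In each case choose $k$ with $k^{1/p}\beta\asymp s_k$. By (7) and the upper bound of Proposition 5, $R_p(X,\beta)\asymp k^{1/p}\beta$, which gives the stated orders. ∎

**Proof of Proposition 7.** *Existence.* In the proof of Lemma 3, add variables $(\bar q,\bar w)$ and use $\ell_i=q_i/(q_i+\bar q_i+1/N)$. Define $\bar\Phi,\bar v,\bar e_j$ from $\nu,\beta',\bar q,1-\ell$ exactly as $\Phi,v,e_j$ are defined from $\mu,\beta,q,\ell$, and add the corresponding three terms to $F$. At a fixed point, (6) holds for both sets of variables, with $R_p(\nu,\beta')^p$ as the second bound.

The same limit gives $\ell_i(q_i+\bar q_i)=q_i$ and, for $t\in(0,1)$ not a value of $\ell$,
$$q(\ell>t)\le v(\ell>t),\qquad\bar q(\ell<t)\le\bar v(\ell<t).$$
Taking complements in the second inequality gives the required condition on $\bar q$. The remaining $t<1$ follow by increasing $t$ slightly, and $t=1$ is trivial. Choose $x_i\in C_i$, and put $\xi=\sum_iq_i\delta_{x_i}$ and $\eta=\sum_i\bar q_i\delta_{x_i}$.

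*Lower bound.* Let $\epsilon=\frac12\beta^{p/(p+1)}\le\frac1{32}$. For a Borel set $A\ne[0,1]$, the part of $A$ within distance $2\epsilon$ of the complement either equals $A$ or contains an open interval of length $2\epsilon$. Its $\mu$-measure is therefore at least $\min\{\epsilon,\mu(A)\}$. Since $\epsilon(2\epsilon)^p<\beta^p$, this much mass can be moved out of $A$ within the ball. Thus $v(A)\le(\mu(A)-\epsilon)_+$.

Let $a\in[\frac14,\frac34]$ and $\gamma=a+\frac12$. The set $(a,1]$ attains
$$E_\gamma(\mu\Vert\nu)=\frac{(1-a)^2}2=1-\gamma+\frac{a^2}2\ge(1-\gamma)_++\epsilon.$$
For a least favourable pair, put $A=\{\ell>\gamma/(1+\gamma)\}$. Then
$$E_\gamma(\xi\Vert\eta)\le v(A)-\gamma\nu(A)\le\max\{(1-\gamma)_+,\ E_\gamma(\mu\Vert\nu)-\epsilon\}=E_\gamma(\mu\Vert\nu)-\epsilon.$$
Bounding the left-hand side from below with the set $(a,1]$ gives
$$|(\mu-\xi)((a,1])|+\tfrac54\,|(\nu-\eta)((a,1])|\ge\epsilon.$$
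Integrating over $a$ and using (4), we obtain $W_1(\mu,\xi)+\frac54W_1(\nu,\eta)\ge\epsilon/2$. The larger of the two $W_p$ distances is therefore at least $2\epsilon/9=\beta^{p/(p+1)}/9$. ∎
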